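# STEPSIZE CEILINGS AND DIMENSION IN RESCALED PROXIMAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rescaling proximal minimization method of Silva, Eckstein, and Humes uses one stepsize per coordinate, restricted only from below. Its objective values are known to approach the optimal value if its iterates have a limit point. We show that this hypothesis cannot be dropped, even for problems with minimizers, and we study the upper bounds on the stepsizes that can replace it. Consider the Euclidean distance on $\mathbb{R}^n$ and stepsizes that eventually lie in $[c,c\kappa_k]$, where $\{\kappa_k\}$ is nondecreasing. For $n=3$ and every $n\ge5$, all such runs approach the infimum of every closed proper convex function if and only if
$$\sum_{k\ge1} k^{-1}\kappa_k^{-(n-1)/(2n+2)}=\infty .$$
The critical growth is thus $(\log k)^{2+4/(n-1)}$. For $n\le2$ no ceiling is needed. For $n=4$ we prove only that the critical power of $\log k$ lies in $[10/3,4]$. The counterexamples extend to $\varphi$-divergences and many Bregman distances. They yield convex programs, with nondifferentiable data and with Lagrange multipliers but no Slater point, on which the quadratic and exponential methods of multipliers with separate penalty parameters converge to a feasible nonoptimal point.

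**Key words.** proximal algorithms, coordinatewise stepsizes, multiplier methods, counterexamples, convex programming

**AMS subject classifications.** 90C25, 52A20

## 1. Introduction.

Let $f:\mathbb{R}^n\to(-\infty,+\infty]$ be closed, proper, and convex, and let $B$ be either $\mathbb{R}^n$ or $\mathbb{R}^n_+$. We study the minimization of $f$ over $B$ by the recursion
$$x^{k+1}=\arg\min_x\Big\{f(x)+\sum_{i=1}^n\frac1{\alpha_i^k}\,d_i(x_i,x_i^k)\Big\},\tag{1.1}$$
in which the $d_i$ are scalar generalized distances and the $\alpha_i^k$ are positive stepsizes. When $-f$ is a Lagrangian dual function, (1.1) is a method of multipliers with one penalty parameter for each constraint [15, 3, 2].

Silva, Eckstein, and Humes [14] analyzed (1.1) under the rule
$$\alpha_i^k\ge c\max\{1,d_i''(x_i^k,x_i^k)\},\qquad c>0,\tag{1.2}$$
where primes denote derivatives in the first argument. For $f$ bounded below, they proved that $f(x^k)$ tends to the optimal value *provided that $\{x^k\}$ has a limit point* [14, Theorem 3.7]. In their application to multiplier methods, the Slater condition supplies the limit point [14, Theorem 3.9].

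With a common stepsize bounded away from zero, no such proviso is needed for the Euclidean distance [9] or for Bregman distances [6]. Likewise, the classical method of multipliers needs only the existence of a Lagrange multiplier [13]. The usual analyses of variable metric methods assume a bounded solution set [5] or restrict the change from one metric to the next [7]. It is therefore natural to ask whether the limit point hypothesis of [14] is an artifact of the proof.

We show that it is not, and we measure how far it can be relaxed. To this end we add a *ceiling*
$$\alpha_i^k\le c\kappa_k\qquad\text{for all } i \text{ and all sufficiently large }k,\tag{1.3}$$
where $\{\kappa_k\}$ is nondecreasing. The decisive condition turns out to be
$$\sum_{k=1}^\infty\frac1{k\,\kappa_k^{p_n}}=\infty,\qquad p_n\overset{\rm def}{=}\frac{n-1}{2n+2}.\tag{1.4}$$

Section 2 treats the Euclidean distance. We prove that $f(x^k)\to\inf f$ under (1.2)–(1.4), and under (1.2) alone if $n\le2$. Section 3 proves the converse for $n=3$ and $n\ge5$: if (1.4) fails, there is a Lipschitz convex function with minimum value $0$ and a run obeying (1.2)–(1.3) along which $f(x^k)\to1/2$. For the Euclidean distance and $\kappa_k\sim(\log k)^\beta$, the outcome is as follows.

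| Dimension | The infimum is always approached | Failure is possible |
|---|---|---|
| $n\le2$ | every $\beta$ | never |
| $n=3$ | $\beta\le4$ | $\beta>4$ |
| $n=4$ | $\beta\le10/3$ | $\beta>4$ |
| $n\ge5$ | $\beta\le2+4/(n-1)$ | $\beta>2+4/(n-1)$ |

We have not been able to close the gap at $n=4$. Section 4 draws consequences for multiplier methods and for the approximation criterion of [14].

Several ingredients have precedents. An unbounded sequence with vanishing subgradients need not be minimizing; see Auslender and Crouzeix [1]. The difficulty here is to make (1.1) generate such a sequence with very slowly growing stepsizes. Our trajectories move along the coordinate directions in cyclic order, as in Powell's nonconvex example [11] and the convex Gauss–Seidel example of Bolte and Pauwels [4], although both of those are bounded. Dimension-dependent estimates for descent trajectories go back to Manselli and Pucci [10]; see [12] for a recent proximal instance. Our device of enlarging a convex set by a unit ball is borrowed from Dudley [8]. We know of no earlier result giving a dimension-dependent stepsize threshold for (1.1).

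The paper thus provides

- a necessary and sufficient condition on the ceiling for the Euclidean method, in every dimension $n\ge3$ other than four;
- counterexamples in every dimension $n\ge3$ for all the distances listed in [14, section 2.2] except the one generated by $-\log x$, for which we show that none exists;
- examples showing that the Slater condition in [14, Theorem 3.9] cannot be weakened to the existence of multipliers, when nondifferentiable data are allowed.

## 2. Fundamental analysis.

The following assumption is in force throughout.

ASSUMPTION 2.1.

2.1.1. *Let $I=\mathbb{R}$ if $B=\mathbb{R}^n$, and $I=(0,\infty)$ otherwise. For each $y\in I$, the function $d_i(\cdot,y)$ is closed, strictly convex, and essentially smooth, the interior of its domain is $I$, its minimum is at $y$, and $d_i''(y,y)$ exists.*

2.1.2. *The sequence $\{\kappa_k\}$ is nondecreasing, and $\kappa_k\ge1$.*

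By a *run* we mean a sequence satisfying (1.1) and (1.2), with $x^0\in\operatorname{int}B$. The *Euclidean case* is $B=\mathbb{R}^n$ and $d_i(x,y)=\frac12(x-y)^2$. There (1.2) reads $\alpha_i^k\ge c$, and constraints may be included in $f$. For any run, put
$$\Delta^k=x^k-x^{k-1},\qquad \gamma_i^k=-\frac{d_i'(x_i^k,x_i^{k-1})}{\alpha_i^{k-1}},\qquad \delta_k=\sum_{i=1}^n|\gamma_i^k|\,|\Delta_i^k| .$$
As in [14], we suppose that $\operatorname{dom}f$ meets $\operatorname{int}B$, so that (1.1) is equivalent to $\gamma^{k+1}\in\partial f(x^{k+1})$. Since $\gamma_i^k\Delta_i^k\le0$, the subgradient inequality gives
$$0\le\delta_k\le f(x^{k-1})-f(x^k),\qquad k\ge2.\tag{2.1}$$
We also use Cauchy's condensation test: for any integer $\theta\ge2$, condition (1.4) is equivalent to $\sum_j\kappa_{\theta^j}^{-p_n}=\infty$.

### 2.1. Two geometric lemmas.

The dimension enters through the following packing estimates.

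LEMMA 2.2. *Let $m\ge1$ and $J\subseteq\mathbb{N}$. For $j\in J$, let $z^j\in[-1,1]^m$, $u^j\in\mathbb{R}^m$, and $\eta_j\in(0,1]$. Suppose that $\|u^j\|\le1$ and $\langle u^j,z^j-z^l\rangle\ge\eta_j$ whenever $j<l$ are in $J$. Then $\sum_{j\in J}\eta_j^{(m+1)/2}$ is bounded by a constant depending only on $m$.*

*Proof.* We may take the $u^j$ to be unit vectors. Consider the caps
$$\{x\mid \|x-z^j\|\le1,\ \langle u^j,x-z^j\rangle>1-\eta_j\}.$$
If $l>j$ and $\|x-z^l\|\le1$, then $\langle u^j,x-z^j\rangle\le1-\eta_j$. Hence the caps are disjoint subsets of $[-2,2]^m$. The closure of the $j$th cap contains a cone of height $\eta_j$ and base radius $\sqrt{\eta_j}$, whose volume is a constant multiple of $\eta_j^{(m+1)/2}$. ∎

LEMMA 2.3. *Let $m\ge2$ and $J\subseteq\mathbb{N}$. For $j\in J$, let $u^j,v^j\in\mathbb{R}^m$ satisfy $\|u^j\|\le1$, $\|v^j\|_\infty\le1$, and $\eta_j\overset{\rm def}{=}\langle u^j,v^j\rangle>0$. If $\langle u^j,v^l\rangle\le\frac23\eta_j$ whenever $j<l$ are in $J$, then $\sum_{j\in J}\eta_j^{m/2}<\infty$.*

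*Proof.* Let $z^j=v^j/\|v^j\|_\infty$. Classify the indices by a facet of $[-1,1]^m$ containing $z^j$, and by the number $r\in\{1,\frac34,(\frac34)^2,\dots\}$ for which $\frac34r<\|v^j\|_\infty\le r$. For $j<l$ in one class,
$$\langle u^j,z^j-z^l\rangle\ge\frac{\eta_j}{r}-\frac{2\eta_j/3}{3r/4}=\frac{\eta_j}{9r}.$$
Delete the coordinate that is constant on the facet. Lemma 2.2 then applies in dimension $m-1$, with the numbers $\eta_j/(9\sqrt m\,r)\le1$. So the sum of $\eta_j^{m/2}$ over the class is at most a constant times $r^{m/2}$. Now sum over the $2m$ facets and over $r$. ∎

### 2.2. Convergence analysis in the Euclidean case.

Replacing $f$ by $cf$ and $\alpha^k$ by $\alpha^k/c$, we may take $c=1$. We first record what a failing run must look like.

LEMMA 2.4. *In the Euclidean case with $c=1$, suppose that a run has $\lim_kf(x^k)>\inf f$. After a translation, there is a $\mu>0$ such that*
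$$\langle\gamma^k,x^k\rangle\ge\mu,\qquad\langle\gamma^k,x^l\rangle\le\langle\gamma^k,x^k\rangle\qquad(l\ge k\ge1).\tag{2.2}$$
*Moreover, $\sum_k\delta_k<\infty$, $\|\gamma^k\|^2\le\delta_k$, and $\sum_{k\ge1}\|x^k\|^{-2}<\infty$.*

*Proof.* Translate so that $\mu=\lim_k f(x^k)-f(0)>0$. Then (2.2) follows from the subgradient inequality and the monotonicity of $\{f(x^k)\}$. Summability of $\{\delta_k\}$ follows from (2.1). Finally, $\delta_k=\sum_i\alpha_i^{k-1}(\gamma_i^k)^2\ge\|\gamma^k\|^2\ge\mu^2/\|x^k\|^2$. ∎

THEOREM 2.5. *In the Euclidean case with $n\le2$, every run satisfies $f(x^k)\to\inf f$.*

*Proof.* Adding a dummy variable if necessary, take $n=2$. Suppose that the conclusion fails, and apply Lemma 2.4. The run is unbounded, so by symmetry we may assume that $\sup_kx_1^k=\infty$.

Let $M_k=\max\{1,x_1^0,\dots,x_1^k\}$. Since $M_k\uparrow\infty$, we have $\sum_k(M_k-M_{k-1})/M_k=\infty$. Whenever $M_k>M_{k-1}$, we have $x_1^k=M_k$ and
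$$\delta_k\ge|\gamma_1^k|\,x_1^k\,(M_k-M_{k-1})/M_k .$$
Hence there is an infinite set $\mathcal K$ along which $x_1^k\to\infty$ and $\gamma_1^kx_1^k\to0$. By (2.2), $\gamma_2^kx_2^k\ge\mu/2$ for large $k\in\mathcal K$. Recall that $\gamma^k\to0$. After refining $\mathcal K$ and possibly reflecting the second coordinate, we therefore have, along $\mathcal K$,
$$x_2^k\to+\infty,\qquad\gamma_2^k>0,\qquad x^k/\|x^k\|\to u\ge0 .$$
By (2.2), $\langle\gamma^l,u\rangle\le0$ for every $l\ge1$. If $u_2>0$, then $u_1x_2^k\le2u_2x_1^k$ for large $k\in\mathcal K$, and so
$$x_2^k\langle\gamma^k,u\rangle\ge u_2\big(\mu/2-2|\gamma_1^k|x_1^k\big)>0,$$
which is impossible. Thus $u=(1,0)$, and $\gamma_1^l\le0$ for all $l$.

We have shown that if a coordinate of the run is unbounded above, then that component of every $\gamma^l$ is nonpositive. Applied to the second coordinate, this contradicts $\gamma_2^k>0$. ∎

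We now come to the main convergence theorem.

THEOREM 2.6. *In the Euclidean case with $n\ge3$, suppose that (1.4) holds. Then every run obeying (1.3) satisfies $f(x^k)\to\inf f$.*

*Proof.* Suppose not, and apply Lemma 2.4. Write $K_j=\kappa_{4^j}$. We shall show that $\sum_jK_j^{-p_n}<\infty$, contradicting (1.4). The indices with $K_j>4^j$ contribute a finite amount. So we consider only those with $K_j\le4^j$, and we discard finitely many of them whenever convenient.

Let $M_k=\max_{l\le k}\|x^l\|_\infty$. The sequence $\{M_k^{-2}\}_{k\ge1}$ is nonincreasing and summable, so $k/M_k^2\to0$. Let $k_j$ be the first index with $\|x^{k_j}\|_\infty\ge2^j$. Then $k_j-1\le M_{k_j-1}^2<4^j$ for large $j$. By (1.3),
$$\|\Delta^k\|\le\sqrt{K_j\delta_k}\le2^{j-2}\qquad(k_{j-1}\le k\le k_j).\tag{2.3}$$
Consequently $\|x^{k_{j-1}}\|_\infty\le3\cdot2^{j-2}$, and $\|x^k\|_\infty\le2^{j+1}$ for $k\le k_j$.

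Put $I_j=\{k\mid k_{j-1}<k\le k_j\}$ and $E_j=\sum_{k\in I_j}\delta_k$, so that $\sum_jE_j<\infty$. Choose $i=i(j)$ with $|x_i^{k_j}|\ge2^j$. Then $\sum_{k\in I_j}|\Delta_i^k|\ge2^{j-2}$. On the other hand, (2.3) and $\|\gamma^k\|^2\le\delta_k$ give
$$|\Delta_i^k|\big(|\gamma_i^k|+K_j^{-1/2}\|\gamma^k\|\big)\le2\delta_k\qquad(k\in I_j).$$
Hence some $k(j)\in I_j$ satisfies $|\gamma_i^{k(j)}|+K_j^{-1/2}\|\gamma^{k(j)}\|\le8E_j2^{-j}$. Define $w^j=2^{j+1}\gamma^{k(j)}$ and $y^j=2^{-j-1}x^{k(j)}$. Then
$$\|y^j\|_\infty\le1,\qquad|w^j_{i(j)}|\le16E_j\to0,\qquad\|w^j\|\le\omega_j\overset{\rm def}{=}16\sqrt{K_j}\,E_j .$$
By (2.2), $\mu_j\overset{\rm def}{=}\langle w^j,y^j\rangle\ge\mu$, and $\langle w^j,y^l\rangle\le2^{j-l}\mu_j\le\mu_j/2$ for $l>j$.

Fix $i$, consider the indices with $i(j)=i$, and let a hat denote deletion of coordinate $i$. Once $16E_j\le\mu/10$, we have
$$\langle\hat w^j,\hat y^j\rangle\ge0.9\,\mu_j,\qquad\langle\hat w^j,\hat y^l\rangle\le0.6\,\mu_j\quad(l>j).$$
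Lemma 2.3 applies with $m=n-1$, $u^j=\hat w^j/\omega_j$, and $v^j=\hat y^j$. Summing also over $i$, we obtain $\sum_j\omega_j^{-m/2}<\infty$.

Finally, by the definition of $\omega_j$,
$$K_j^{-m/4}=16^{m/2}E_j^{m/2}\omega_j^{-m/2}\le16^{m/2}\big(E_j+\omega_j^{-m/2}\big)^{1+m/2}.$$
Since $(m/4)/(1+m/2)=p_n$, it follows that $\sum_jK_j^{-p_n}<\infty$. ∎

## 3. Runs that miss the optimal value.

This section shows that (1.4) cannot be weakened when $n=3$ or $n\ge5$. The runs we construct stay far from the boundary of $B$, so only the behavior of the distances at infinity matters.

ASSUMPTION 3.1. *There are $q\in[0,2)$ and $A\ge1$ such that, for all $i$, all sufficiently large $y$, and $0<|x-y|\le y/2$,*
$$A^{-1}y^{-q}\le\frac{d_i'(x,y)}{x-y}\le Ay^{-q}.$$

In particular, $\max\{1,d_i''(y,y)\}\le A$ for large $y$.

### 3.1. Examples of distances.

A $\varphi$-divergence $y\varphi(x/y)$ with $\varphi'(1)=0$ and $\varphi''>0$ satisfies Assumption 3.1 with $q=1$. Indeed, $\varphi'(t)/(t-1)$ extends to a positive continuous function on $[\frac12,\frac32]$.

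A Bregman distance satisfies the assumption whenever its kernel has $h''(x)$ of exact order $x^{-q}$ at infinity, with $0\le q<2$. This covers the kernels $\frac12x^2$, $x\log x$, $x\log(e^x-1)$, and $x^\alpha-x^\beta$ listed in [14, section 2.2.1]. The only other kernel listed there is $-\log x$, for which $q=2$. It shows that the restriction $q<2$ is necessary.

PROPOSITION 3.2. *If every $d_i$ is the Bregman distance of $-\log x$, then every run, in every dimension, satisfies $f(x^k)\to\inf_Bf$.*

*Proof.* We may assume that $\{f(x^k)\}$ is bounded below, so $\delta_k\to0$. Here
$$|\gamma_i^k||\Delta_i^k|=\alpha_i^{k-1}(\gamma_i^k)^2x_i^kx_i^{k-1},\qquad \alpha_i^{k-1}\ge c\max\{1,(x_i^{k-1})^{-2}\}.$$
If $\gamma_i^k>0$, then $x_i^{k-1}>x_i^k$, and so $\delta_k\ge c(\gamma_i^kx_i^k)^2$. If $\gamma_i^k<0$, then $x_i^k>x_i^{k-1}$, and so $\delta_k\ge c(\gamma_i^k)^2$. Thus, for every $z\in B$,
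$$f(x^k)-f(z)\le\langle\gamma^k,x^k-z\rangle\le(n+\|z\|_1)\sqrt{\delta_k/c}\to0.\qquad∎$$

### 3.2. The construction.

In this subsection and in the appendix, coordinates are indexed modulo $n$, and $\mathbf e_i$ denotes a coordinate vector. Given a positive sequence $\{\xi_j\}$, let $Q^j\in\mathbb{R}^n$ have entries $\xi_{j-1},\dots,\xi_{j+n-2}$, with $\xi_l$ in position $l$. Then
$$Q^{j+1}=Q^j+s_j\mathbf e_{j-1},\qquad s_j=\xi_{j+n-1}-\xi_{j-1},$$
so the points $Q^j$ are the corners of a staircase. The next result supplies a staircase in which every edge lies on a supporting hyperplane passing far from the origin. Its proof is in Appendix A.

PROPOSITION 3.3. *Let $n=3$ or $n\ge5$. There is an $L_0(n)\ge2$ such that each $L\ge L_0(n)$ admits a constant $C=C(n,L)$ with the following property. Let $\{T_t\}_{t\ge0}$ be nondecreasing, with $T_0\ge1$ and $\sum_tT_t^{-(n-1)}<\infty$. Then there are positive integers $\nu_j$ satisfying*
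$$\nu_j\le\nu_{j+1}\le\nu_j+1,\qquad\nu_j\le T_{\lfloor j/n\rfloor},\qquad\sum_j\nu_j^{-(n-1)}<\infty,\tag{3.1}$$
*together with numbers $\xi_j>0$, vectors $u^j$, and an index $j_0$, such that for all $j,l\ge j_0$,*
$$e^{L-1}\le\xi_j/\xi_{j-1}\le e^{L+1},\qquad u^j_{j-1}=0,\qquad\|u^j\|\le C\nu_j^2/\xi_j,\tag{3.2}$$
$$\langle u^j,Q^l\rangle\ \begin{cases}\le1/2&\text{if }l<j,\\ =1&\text{if }l\in\{j,j+1\},\\ \le-\xi_l/(C\xi_j)&\text{if }l>j+1.\end{cases}\tag{3.3}$$

A small perturbation turns this staircase into a run.

THEOREM 3.4. *Let $n=3$ or $n\ge5$, let $c>0$, and suppose that Assumption 3.1 holds and (1.4) fails. Then there is a Lipschitz convex function $f:\mathbb{R}^n\to[0,\infty)$, vanishing near the origin, and a run in $\mathbb{R}^n_{++}$ obeying (1.3), such that*
$$\|x^k\|\to\infty,\qquad f(x^k)\to1/2 .$$
*The same holds for $n=4$ if $\sum_kk^{-1}\kappa_k^{-1/4}<\infty$.*

*Proof.* Note that $\kappa_k\to\infty$. The assertion for $n=4$ follows from that for $n=3$ by adding a dummy variable with a large initial value and stepsize $cA$.

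For the other dimensions, fix $L\ge L_0(n)$ with $(2-q)(L-1)\ge1$. Apply Proposition 3.3 with a sequence $\{T_t\}$ to be specified at the end. The constants implicit in $O(\cdot)$ and $\asymp$ below depend only on $n,L,q,A$, and not on $\{T_t\}$ or $j_0$. We enlarge $j_0$ as needed.

*Step 1: The path.* Put
$$\varepsilon_j=\nu_j^{-(n-1)},\qquad\tau_j=\varepsilon_j\xi_j^2\nu_j^{-4},\qquad w^j=u^j-(\varepsilon_j/s_j)\mathbf e_{j-1},$$
and define
$$P^{j_0}=Q^{j_0},\qquad P^{j+1}=P^j+s_j\mathbf e_{j-1}-\tau_ju^j .$$
Since $u^j_{j-1}=0$, we have $P^{j+1}_i-P^j_i=-\beta_i^jw_i^j$, where $\beta^j_{j-1}=s_j^2/\varepsilon_j$ and $\beta_i^j=\tau_j$ for the other $i$. Since $s_j\asymp\xi_j$ and $\nu_j\to\infty$,
$$1\le\beta_i^j/\tau_j=O(\nu_j^{2n+2}).\tag{3.4}$$

By (3.2), $\|\tau_ju^j\|=O(\xi_j\nu_j^{-n-1})$. Because $\nu_{j+1}/\nu_j\to1$, the sequence $\xi_j\nu_j^{-n-1}$ at least doubles at each index $j\ge j_0$. Hence $\|P^l-Q^l\|=O(\xi_l\nu_l^{-n-1})$. In particular, every coordinate of every point of the segment $[P^j,P^{j+1}]$ is positive and $\asymp\xi_j$. Furthermore,
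$$|\langle w^j,P^l\rangle-\langle u^j,Q^l\rangle|\le\|u^j\|\,\|P^l-Q^l\|+\frac{\varepsilon_j}{s_j}\|P^l\|=O\big(\varepsilon_j\max\{1,\xi_l/\xi_j\}\big).\tag{3.5}$$
The last estimate uses $\nu_l\ge\nu_j$ when $l\ge j$, and $\xi_l\nu_l^{-n-1}\le\xi_j\nu_j^{-n-1}$ when $l<j$.

*Step 2: The function.* The numbers
$$\langle w^j,P^j-P^{j+1}\rangle=\varepsilon_j+\tau_j\|u^j\|^2=O(\varepsilon_j)$$
are positive and summable. Set
$$\phi_j=\tfrac12+\sum_{l\ge j}\langle w^l,P^l-P^{l+1}\rangle,\qquad\zeta_j=\langle w^j,P^j\rangle-\phi_j,\qquad\ell_j(x)=\langle w^j,x\rangle-\zeta_j .$$
Then $\phi_j\downarrow\frac12$, $\ell_j(P^j)=\phi_j$, and $\ell_j(P^{j+1})=\phi_{j+1}$. By (3.3) and (3.5), $\zeta_j\to\frac12$. For $j_0$ large, the same estimates give $\zeta_j\ge\frac14$ for all $j\ge j_0$, and $\langle w^j,P^l\rangle\le\frac34$ whenever $l\notin\{j,j+1\}$. Thus $\ell_j(P^l)\le\phi_l$ for all $j,l\ge j_0$. Define
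$$f(x)=\max\Big\{0,\ \sup_{j\ge j_0}\ell_j(x)\Big\}.\tag{3.6}$$
Since $w^j\to0$ and $\zeta_j\ge\frac14$, this function is finite, convex, and Lipschitz, and it vanishes near the origin. Also $f(P^l)=\phi_l$ for every $l$. By convexity $f=\ell_j$ on $[P^j,P^{j+1}]$, so $w^j$ is a subgradient of $f$ at each point of this segment.

*Step 3: The stepsizes.* Divide the $j$th segment into $m_j=\lfloor\tau_j\xi_j^{-q}/C'\rfloor$ equal parts, where $C'$ is a constant. List all the subdivision points in order as $x^0=P^{j_0},x^1,x^2,\dots$. Then $\|x^k\|\to\infty$ and $f(x^k)\to\frac12$. Now $\xi_j^{2-q}$ grows at least like $e^j$, while $\nu_j$ grows at most linearly. So $m_j\ge2^j$ for $j\ge j_0$, and Assumption 3.1 applies to every step.

Consider a step from $x^k$ to $x^{k+1}$ in the $j$th segment. If $w_i^j=0$, then coordinate $i$ does not move, and we take $\alpha_i^k=cA$. Otherwise we take
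$$\alpha_i^k=-\frac{d_i'(x_i^{k+1},x_i^k)}{w_i^j}=\frac{d_i'(x_i^{k+1},x_i^k)}{x_i^{k+1}-x_i^k}\cdot\frac{\beta_i^j}{m_j}\asymp C'\,\frac{\beta_i^j}{\tau_j}.$$
With these choices $\gamma^{k+1}=w^j\in\partial f(x^{k+1})$, so (1.1) holds. By (3.4), we can fix $C'$ and then $C''$, both independent of $\{T_t\}$, such that
$$cA\le\alpha_i^k\le C''\nu_j^{2n+2}.$$
The lower bound gives (1.2).

It remains to choose $T_t=\max\{1,(c\kappa_{2^t}/C'')^{1/(2n+2)}\}$. The failure of (1.4) gives $\sum_tT_t^{-(n-1)}<\infty$, as Proposition 3.3 requires. A step in a segment $j>j_0$ has $k\ge m_{j-1}\ge2^t$, where $t=\lfloor j/n\rfloor$. For large $j$, therefore,
$$\alpha_i^k\le C''T_t^{2n+2}=c\kappa_{2^t}\le c\kappa_k.\qquad∎$$

Together with Theorem 2.6, this gives the criterion announced in the introduction.

COROLLARY 3.5. *Consider the Euclidean case with $n=3$ or $n\ge5$. Condition (1.4) holds if and only if $f(x^k)\to\inf f$ for every closed proper convex $f$ and every run obeying (1.3).*

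The stepsizes in the example rise and fall. In the Euclidean case they must do so. If every $\{\alpha_i^k\}_k$ is nondecreasing, then for any $z\in\operatorname{dom}f$ the quantity $\sum_i(x_i^k-z_i)^2/\alpha_i^k$ drops by at least $2(f(x^{k+1})-f(z))$ at each step, which forces $f(x^k)\to\inf f$. This is the usual variable metric Fejér argument; compare [7].

## 4. Applications.

### 4.1. Multiplier methods.

Consider the convex program
$$\min\ g_0(y)\quad\text{s.t.}\quad g_i(y)\le0,\quad i=1,\dots,n,\tag{4.1}$$
with Lagrangian $\mathcal L(y,x)=g_0(y)+\sum_{i=1}^nx_ig_i(y)$. The multiplier method of [14, section 3.2] takes $y^{k+1}$ to minimize
$$\Phi_k(y)=\sup_{x\ge0}\Big\{\mathcal L(y,x)-\sum_{i=1}^n\frac1{\alpha_i^k}d_i(x_i,x_i^k)\Big\},\tag{4.2}$$
and takes $x^{k+1}$ to attain the supremum at $y=y^{k+1}$. The Euclidean distance gives the quadratic method of multipliers, and the kernel $x\log x$ gives the exponential one.

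Under the Slater condition, every limit point of $\{y^k\}$ is optimal [14, Theorem 3.9]. That theorem is stated for differentiable data, and its extension to nondifferentiable data is noted in [14, footnote 1]. The example below has nondifferentiable data.

THEOREM 4.1. *Under the hypotheses of Theorem 3.4, there are Lipschitz convex functions $g_0,\dots,g_n:\mathbb{R}^{n+1}\to\mathbb{R}$, an initial multiplier $x^0>0$, and penalty parameters obeying (1.2)–(1.3) with the following properties. Problem (4.1) has optimal value $0$, an optimal solution, and a Lagrange multiplier. Every $\Phi_k$ has a unique minimizer. The sequence $\{y^k\}$ converges to a feasible point with objective value $1/2$.*

*Proof.* Take the data of Theorem 3.4, and write $y=(y_0,y_1,\dots,y_n)$. Let $Y$ be the convex hull of $0$, $\bar y=(\frac12,0)$, and the points $(\zeta_j,-w^j)$, $j\ge j_0$. These points converge to $\bar y$, so $Y$ is compact. Define
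$$g_i(y)=y_i+2\operatorname{dist}(y,Y),\qquad i=0,\dots,n.$$
For $x\ge0$ we have $\|(1,x)\|\le1+\sum_ix_i$. Hence projecting a point outside $Y$ onto $Y$ strictly decreases $\mathcal L(\cdot,x)$. All minimizers of $\mathcal L(\cdot,x)$ therefore lie in $Y$, and by (3.6) the minimum value is $-f(x)$. In particular $g_0\ge0$. Thus $y=0$ is optimal, with multiplier $0$.

Consider a step from $x^k$ to $x^{k+1}$ in the $j$th segment, and put $y^*=(\zeta_j,-w^j)$. Since $g_i(y^*)=d_i'(x_i^{k+1},x_i^k)/\alpha_i^k$ for $i\ge1$, the supremum defining $\Phi_k(y^*)$ is attained exactly at $x^{k+1}$. Since $\mathcal L(y^*,x^{k+1})=-f(x^{k+1})$, the point $y^*$ minimizes $\mathcal L(\cdot,x^{k+1})$. So $(y^*,x^{k+1})$ is a saddle point of the expression in braces in (4.2), and $y^*$ minimizes $\Phi_k$.

Any minimizer $y$ of $\Phi_k$ also forms a saddle point with $x^{k+1}$. This forces $y\in Y$. It also forces $y_i=g_i(y)=-w_i^j$ for $i\ge1$, because $x^{k+1}>0$. Equality of the Lagrangian values then gives $y_0=\zeta_j$. By induction, the method generates the run of Theorem 3.4, with $y^{k+1}=(\zeta_j,-w^j)$. These points tend to $\bar y$, which is feasible and has $g_0(\bar y)=\frac12$. ∎

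### 4.2. Approximate iterations.

The method of [14] accepts inexact steps under a componentwise relative error test with a tolerance $\sigma\in[0,1]$. In the Euclidean case, with all stepsizes equal to one and no absolute error, the test reads
$$e^{k+1}\in\partial f(x^{k+1})+x^{k+1}-x^k,\qquad|e_i^{k+1}|\le\sigma_k|x_i^{k+1}-x_i^k|,\quad i=1,\dots,n.\tag{4.3}$$
Here we have allowed the tolerance to depend on $k$.

COROLLARY 4.2. *Let $n=3$ or $n\ge5$, and let $\{\sigma_k\}\subset[0,1]$ be nondecreasing. Then*
$$\sum_{k\ge1}(1-\sigma_k)^{p_n}/k=\infty$$
*if and only if $f(x^k)\to\inf f$ for every closed proper convex $f$ and every sequence satisfying (4.3) for all large $k$.*

*Proof.* If the series diverges, then every $\sigma_k<1$. A step satisfying (4.3) is then an exact step with stepsizes in $[\frac12,(1-\sigma_k)^{-1}]$, and Theorem 2.6 applies to a tail of the sequence.

If the series converges, apply Theorem 3.4 with $c=1$ and $\kappa_k=\min\{(1-\sigma_k)^{-1},k+1\}$. The resulting run satisfies (4.3) for large $k$, with $e_i^{k+1}=(1-1/\alpha_i^k)(x_i^{k+1}-x_i^k)$. ∎

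When $\sigma_k\equiv1$, this run satisfies (4.3) at every step. So at the largest tolerance permitted in [14], the limit point hypothesis is needed even for the classical proximal method with unit stepsize.

## Appendix A. Construction of the staircase.

This appendix proves Proposition 3.3. We group the edges of the staircase into *turns* of $n$ edges. The shape of turn $t$ is described by a vector $b^t$ in the space
$$V=\Big\{b\in\mathbb{R}^n\ \Big|\ \sum_ib_i=\sum_ib_i\cos\tfrac{2\pi i}n=\sum_ib_i\sin\tfrac{2\pi i}n=0\Big\},$$
whose dimension is $m=n-3$. A later turn will lie beneath the supporting hyperplanes of an earlier one either because its shape is different or because its growth rate has been lowered. The growth rate can be lowered only by a finite total amount. We therefore visit as many well-separated shapes as possible between reductions.

LEMMA A.1. *Let $m\ne1$ and $\epsilon>0$. There are a smooth map $S:V\times\mathbb{R}^m\to V$ with $S(b,0)=b$, and constants $c_0,C_0>0$, with the following property. For every $\{T_t\}$ as in Proposition 3.3, the indices $t\ge0$ can be divided into finite consecutive blocks, called stages, and assigned positive integers $N_t$, points $b^t\in V$, and vectors $v^t\in[-1,1]^m$, so that:*

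(i) *$N_t$ and $v^t$ are constant on each stage, $N_t\le N_{t+1}\le N_t+1$, and $N_t\le T_t$;*

(ii) *$\sum_tN_t^{-(n-1)}=\sum_{\rm stages}N^{-2}<\infty$;*

(iii) *$\|b^t\|\le\epsilon$, $b^{t+1}=S(b^t,v^t)$, $v^t\to0$, and $\|v^{t+1}-v^t\|\le C_0N_t^{-2}$;*

(iv) *$\|b^s-b^t\|\ge c_0/N_t$ for distinct $s,t$ in one stage.*

*Proof.* A stage with parameter $N$ has $N^m$ indices, and the first stage has $N=1$. If a stage has parameter $N$ and its successor starts at $t'$, the successor has parameter $N+1$ when $N+1\le T_{t'}$, and $N$ otherwise.

The first alternative occurs at most once for each $N$. Under the second, $T_t\le2N$ throughout the stage, so $N^{-2}\le2^{m+2}\sum_{t\in\text{stage}}T_t^{-(m+2)}$. Since $m+2=n-1$, this proves (ii), and hence $N_t\to\infty$. The claims about $N_t$ in (i) are immediate. If $m=0$, the stages are singletons and nothing more is needed.

Let $m\ge2$ and $\mathbb T=\mathbb{R}/\mathbb{Z}$. There is a diffeomorphism $Z$ of $\mathbb T^{m-1}\times\mathbb{R}$ onto an open subset of the $\epsilon$-ball of $V$. To obtain one, start from a bounded open interval, and repeatedly translate the current set into $\{y_1>1\}$ and apply
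$$(\theta,y)\mapsto(y_1\cos2\pi\theta,\ y_1\sin2\pi\theta,\ y_2,\dots).$$
At the end, rescale and identify $\mathbb{R}^m$ with $V$.

Let $\psi$ be a smooth compactly supported function equal to $1$ on $[0,1]$. Define $S(Z(\theta),v)=Z(\theta+\psi(\theta_m)v)$, and $S(b,v)=b$ off the image of $Z$. This map is smooth, since it equals $b$ whenever $b$ is outside a fixed compact subset of that image.

On a stage with parameter $N$, take
$$v^t=(N^{-1},N^{-2},\dots,N^{-(m-1)},\pm N^{-m}),$$
where the sign alternates from stage to stage, beginning with $+$. Let $\theta^0=0$, $\theta^{t+1}=\theta^t+v^t$, and $b^t=Z(\theta^t)$. The last coordinate of $\theta^t$ moves back and forth in $[0,1]$, so $b^{t+1}=S(b^t,v^t)$. Between stages, each of the first $m-1$ components of $v^t$ changes by at most $mN^{-2}$. The last changes by at most $2N^{-m}\le2N^{-2}$. This proves (iii).

For (iv), let $0<s-t<N^m$, and let $a\le m$ be the least positive integer such that $N^a$ does not divide $s-t$. Then $(s-t)/N^a$ is a nonintegral multiple of $1/N$. So the $a$th coordinates of $\theta^s$ and $\theta^t$ are at distance at least $1/N$. Since $Z^{-1}$ is Lipschitz on the compact set $Z(\mathbb T^{m-1}\times[0,1])$, the claim follows. ∎

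The inequality $N^{-m}\le N^{-2}$ in this proof is the reason that our construction excludes $n=4$.

*Proof of Proposition 3.3.* We choose constants in the order $C_1,\Lambda,\epsilon,M,L_0$. All of them depend only on $n$. Only $j_0$, that is, the meaning of "large," depends on $\{T_t\}$.

*Step 1: Constants.* Index vectors in $\mathbb{R}^{n-2}$ by $a=0,\dots,n-3$, and let $\mathbf1$ be the vector of ones. Define $\Pi_i:V\to\mathbb{R}^{n-2}$ by $\Pi_ib=(b_i,\dots,b_{i+n-3})$. This map is injective, because no nonzero element of $V$ is supported on two adjacent coordinates.

The $n$-periodic sequence
$$a\mapsto\cos\frac\pi n-\cos\frac{(2a+3)\pi}n$$
is orthogonal to every cyclic shift of every $b\in V$. It vanishes at $a=n-2$ and $a=n-1$, and is positive at $a=0,\dots,n-3$. Normalize these positive entries to have sum one, and call the result $\chi$. Then $\Pi_iV=\chi^\perp$ for every $i$. Put $\chi_*=\min_a\chi_a>0$.

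By Taylor's theorem there is a $C_1>0$ such that, whenever $0\le g_a\le2$ and $\|\Delta\|_\infty\le1$,
$$\sum_{a=0}^{n-3}g_a\,e^{\Delta_0+\dots+\Delta_{a-1}}(e^{\Delta_a}-1)\le\langle g,\Delta\rangle+C_1\|\Delta\|^2.\tag{A.1}$$
Set $\Lambda=32C_1+3$. Choose $\epsilon>0$ with $2\Lambda\epsilon\sqrt n\le1$ and $48n\epsilon\le\chi_*/16$. We also require that every linear map $\Pi:V\to\mathbb{R}^{n-2}$ within operator distance $3\Lambda\epsilon\sqrt n$ of some $\Pi_i$ have $\|\Pi\|\le2$ and admit a vector $g$ with
$$g\perp\Pi V,\qquad\langle g,\mathbf1\rangle=1,\qquad\chi_*/2\le g_a\le2 .\tag{A.2}$$
This holds for small $\epsilon$. Indeed, the first two conditions form a square linear system, which at $\Pi=\Pi_i$ is nonsingular and has solution $\chi$.

*Step 2: Definition of the staircase.* Apply Lemma A.1. For a constant $M\ge1$ fixed in Step 3, let $h_t$ be $M$ times the sum of $N^{-2}$ over the stage containing $t$ and all later stages. Then $h_t\downarrow0$ and
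$$\|v^s-v^t\|\le(C_0/M)\,|h_s-h_t|.\tag{A.3}$$
For $j=nt+i$ with $0\le i<n$, define
$$\nu_j=N_t,\qquad\rho_j=L+h_t+b_i^t-\Lambda\|b^t\|^2,\qquad\xi_0=1,\qquad\xi_{j+1}=e^{\rho_j}\xi_j .$$
Then (3.1) holds. For large $j$ we have $|\rho_j-L|\le3\epsilon$, which gives the first part of (3.2).

Fix the residue $i$, and let $W^t=(\rho_j,\dots,\rho_{j+n-3})$, where $j=nt+i$. Its entries come from turns $t$ and $t+1$. Since $b^{t+1}=S(b^t,v^t)$, we can write
$$W^t=L\mathbf1+H^t+F(b^t,v^t).$$
Here $H_a^t=h_t$ if $i+a<n$, and $H_a^t=h_{t+1}$ otherwise. The map $F$ is smooth, does not depend on $t$, $M$, or $L$, and satisfies
$$F(b,0)=\Pi_ib-\Lambda\|b\|^2\mathbf1 .$$
For large $t$, the derivative $\Pi=\partial_bF(b^t,v^t)$ is within $3\Lambda\epsilon\sqrt n$ of $\Pi_i$. Let $g$ be the corresponding vector in (A.2), and define the linear functional
$$G_j(x)=\sum_{a=0}^{n-3}g_a\Big(\frac{x_{j+a+1}}{\xi_{j+a+1}}-\frac{x_{j+a}}{\xi_{j+a}}\Big).$$
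It does not involve $x_{j-1}$, and it vanishes at $Q^j$ and $Q^{j+1}$.

To estimate $G_j$ at the other corners, write a large index $l$ as $l=ns+i+r$ with $0\le r<n$. Put $y_a=Q^l_{j+a}/\xi_{j+a}$ for $a=0,\dots,n-2$, so that $G_j(Q^l)=\sum_ag_a(y_{a+1}-y_a)$.

*Step 3: The case $r\in\{0,1\}$.* Here $y_0=\xi_{ns+i}/\xi_j$ and $y_{a+1}/y_a=e^{\Delta_a}$, where $\Delta=W^s-W^t$ and $\|\Delta\|_\infty\le6\epsilon\le1$. By (A.1),
$$G_j(Q^l)/y_0\le\langle g,\Delta\rangle+C_1\|\Delta\|^2.\tag{A.4}$$
Put $z=b^s-b^t$ and $\lambda=\|H^s-H^t\|_1\ge|h_s-h_t|$. Taylor's theorem, applied to $F$ on the compact convex set $\{\|b\|\le\epsilon\}\times[-1,1]^m$, gives
$$\Delta=H^s-H^t+\Pi z-\Lambda\|z\|^2\mathbf1+R,\qquad\|R\|_1\le C_2\big(\|v^s-v^t\|+\|v^t\|\,\|z\|^2\big),$$
with $C_2$ independent of $M$ and $L$. Fix $M\ge\max\{1,8C_0C_2/\chi_*\}$. By (A.3), for large $t$,
$$\|R\|_1\le\chi_*\lambda/8+\|z\|^2 .$$
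Since $\|z\|\le2\epsilon$, it follows that $\|\Delta\|\le2\lambda+4\|z\|$, and so $\|\Delta\|^2\le8\lambda^2+32\|z\|^2$. By (A.2),
$$\langle g,\Delta\rangle\le\langle g,H^s-H^t\rangle+\chi_*\lambda/4-(\Lambda-2)\|z\|^2 .$$
For large $s$ and $t$ we have $8C_1\lambda\le\chi_*/8$. Substituting into (A.4) and using the value of $\Lambda$, we obtain
$$G_j(Q^l)/y_0\le\langle g,H^s-H^t\rangle+\tfrac38\chi_*\lambda-\|z\|^2.\tag{A.5}$$

Suppose that $s>t$. Then $H^s\le H^t$ componentwise, so the right side of (A.5) is at most $-\chi_*\lambda/8-\|z\|^2$. If $s$ and $t$ lie in one stage, then $\|z\|\ge c_0/N_t$. Otherwise $\lambda\ge N_t^{-2}$. With $c_1=\min\{c_0^2,\chi_*/8\}$, we conclude that
$$G_j(Q^l)\le-c_1N_t^{-2}y_0\qquad(s>t).\tag{A.6}$$

Suppose instead that $s<t$. Then $N_t\le(t-s+1)N_s$, and
$$\lambda\le n(h_s-h_{t+1})\le nM(t-s+1)N_s^{-2}.$$
The right side of (A.5) is at most $3\lambda$, so
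$$G_j(Q^l)\le3nM(t-s+1)^3N_t^{-2}y_0,\qquad y_0\le e^{-n(L-1)(t-s)}\qquad(s<t).\tag{A.7}$$

*Step 4: The case $2\le r<n$.* Now $Q^l_{j+a}$ equals $\xi_{ns+i+a+n}$ for $a\le r-2$, and $\xi_{ns+i+a}$ for $a\ge r-1$. Hence $y_{a+1}/y_a\in[e^{-6\epsilon},e^{6\epsilon}]$ for $a\ne r-2$, whereas $y_{r-1}/y_{r-2}\le\frac12$ because $L\ge2$. By the choice of $\epsilon$, every $y_a\le2y_0$, and $y_{r-2}\ge y_0/2$. Therefore
$$G_j(Q^l)\le-\frac{\chi_*}8y_0+48n\epsilon\,y_0\le-\frac{\chi_*}{16}y_0\le-c_1N_t^{-2}y_0\tag{A.8}$$
for large $t$, whether $l$ precedes or follows $j$.

*Step 5: The supporting hyperplanes.* Define $u^j$ by
$$\langle u^j,x\rangle=\frac{2N_t^2}{c_1}\,G_j(x)+\frac{x_j}{\xi_j}.$$
The remaining parts of (3.2), and the middle line of (3.3), are immediate. In the cases (A.6) and (A.8),
$$\langle u^j,Q^l\rangle\le-y_0\le-e^{-(L+1)}\xi_l/\xi_j,$$
since every coordinate of $Q^l$ is at least $\xi_{l-1}$. These cases include every $l>j+1$. The only indices $l<j$ that they omit are covered by (A.7), which gives
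$$\langle u^j,Q^l\rangle\le\Big(1+\frac{6nM}{c_1}(t-s+1)^3\Big)e^{-n(L-1)(t-s)}.$$
Choose $L_0\ge2$ so that the right side is at most $\frac12$ for all $L\ge L_0$ and all $t-s\ge1$. Then (3.3) holds. ∎

## REFERENCES

[1] A. Auslender and J.-P. Crouzeix, *Well behaved asymptotical convex functions*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 6 (1989), suppl., pp. 101–121.

[2] A. Auslender, M. Teboulle, and S. Ben-Tiba, *Interior proximal and multiplier methods based on second order homogeneous kernels*, Math. Oper. Res., 24 (1999), pp. 645–668.

[3] A. Ben-Tal and M. Zibulevsky, *Penalty/barrier multiplier methods for convex programming problems*, SIAM J. Optim., 7 (1997), pp. 347–366.

[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[5] J. F. Bonnans, J. Ch. Gilbert, C. Lemaréchal, and C. A. Sagastizábal, *A family of variable metric proximal methods*, Math. Programming, 68 (1995), pp. 15–47.

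[6] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3 (1993), pp. 538–543.

[7] P. L. Combettes and B. C. Vũ, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal., 78 (2013), pp. 17–31.

[8] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.

[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[10] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata, 38 (1991), pp. 211–227.

[11] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Programming, 4 (1973), pp. 193–201.

[12] P. Richtárik and H. Li, *A Sharper Theory of Ball-Proximal Optimization: Convergence and Radius Selection*, preprint, arXiv:2609.35147, 2026.

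[13] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[14] P. J. S. Silva, J. Eckstein, and C. Humes, Jr., *Rescaling and stepsize selection in proximal methods using separable generalized distances*, SIAM J. Optim., 12 (2001), pp. 238–261.

[15] P. Tseng and D. P. Bertsekas, *On the convergence of the exponential multiplier method for convex programming*, Math. Programming, 60 (1993), pp. 1–19.
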